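# Policy Inference by Matrix Completion When the Rank Is Over-Specified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it hurt to choose the rank too large? In the matrix completion bandit of Duan, Li and Xia, confidence intervals come from a low-rank projection of an inverse-propensity-weighted matrix, and a generous rank is the recommended safeguard when the true one is unclear. We derive the limit law of the studentized entrywise statistic when the working rank exceeds the true rank by $k$. The law is explicit, is not standard normal in general, and depends on where each arm is optimal. On a square grid with evenly spread optimal arms, intervals for an arm's reward under-cover at every level. Without even spread, one extra dimension can push coverage arbitrarily close to zero on a positive fraction of the requests. We find the smallest multiplier of the standard error that is valid for every $k$. It equals $\sqrt2$ in the square, evenly spread case. The main tool is a Gaussian limit theorem that holds simultaneously for all approximate top eigenvectors of a sparse random matrix with a variance profile.

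## 1 Introduction

Low-rank models now support confidence intervals as well as predictions. For noisy matrix completion, the standard construction debiases a preliminary estimate, truncates its singular value decomposition (SVD), and studentizes with the fitted singular vectors (Chen et al., 2019; Xia and Yuan, 2021). The resulting statistic is asymptotically standard normal when the truncation is at the true rank.

Duan, Li and Xia (2024), henceforth DLX, carried this construction over to online decisions. In their *matrix completion bandit*, requests are cells of a large grid and each of two arms has a low-rank reward matrix. An $\varepsilon$-greedy policy collects the data, and debiasing uses inverse propensity weighting (IPW). Since the rank is rarely known, DLX advise erring upwards when the scree plot is ambiguous. Their Appendix A.2 overstates the rank by two, finds histograms close to the normal curve, and concludes that inference remains reliable. Their theory does not cover this case. We ask what the statistic actually converges to.

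Extra dimensions may look harmless, because the standard error grows with the working rank. A rough count suggests otherwise. In a square matrix with homogeneous noise, a true dimension adds two units of variance to a typical entry, one from its row and one from its column. A spurious dimension is selected to fit the noise and adds four. The variance estimator charges two for either.

In a bandit, moreover, the IPW noise is large exactly where an arm is suboptimal, so the outcome depends on the shape of the optimal policy. The parking application of DLX illustrates two possibilities.

*Evenly spread preferences.* Suppose the high price is optimal for the same share of hours in every block, and for that share of blocks in every hour. On a square grid, a nominal 95% interval then has limiting coverage between 83.4% and 95%.

*A few quiet blocks and hours.* Suppose the high price is optimal except in a few blocks and during a few hours. The spurious singular vectors concentrate on those rows and columns. Where they cross, coverage can be almost zero.

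The analysis is difficult because spurious singular vectors have no spectral gap to protect them. The noise matrix is also sparse and heteroskedastic, and it depends on the online estimates. This dependence is small in operator norm, but without a gap a small perturbation can change an eigenvector completely.

### 1.1 Main contributions

*Limit law under an over-specified rank.* Theorem 1 gives the asymptotic distribution of the studentized statistic, for each arm and for the difference between arms, at all but a vanishing fraction of cells. It allows adaptive data, vanishing exploration, and a horizon far below the number of cells.

*Failure of the usual intervals.* Theorem 3 proves under-coverage at every level in the square, evenly spread case. It also gives rank-one reward matrices for which coverage on a positive fraction of cells is arbitrarily small.

*A sharp correction.* Theorem 4 identifies the smallest multiplier of the standard error that is valid whatever the excess rank. It does not involve the true rank or the confidence level.

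*Gaussianity of approximate eigenvectors.* Theorem 2 shows that every near-maximizer of the noise quadratic form has Gaussian coordinates, asymptotically independent of the noise in the signal directions. This statement is stable under small perturbations, which lets us handle adaptivity.

### 1.2 Related works

*Overestimated factor models.* Moon and Weidner (2015) show that extra factors leave the limit law of panel regression coefficients unchanged. Liao et al. (2026) describe the geometry of the extra principal components and reach a similarly benign conclusion for factor-augmented inference. Barigozzi and Cho (2020) and Taing and Levin (2026) study estimation rates. Other work changes the estimator: Choi, Kwon and Liao (2024) use pre-specified weighting matrices, with sampling probabilities bounded below, and Mauri and Dunson (2026) use spectral shrinkage. To our knowledge, the limit law of the usual entrywise statistic was not known even for uniformly sampled offline data.

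*Eigenvectors of sparse random matrices.* He, Huang and Wang (2025) prove joint normality of exact edge eigenvectors, in all deterministic directions, when variances are equal. Backhausz and Szegedy (2019) show that almost eigenvectors of random regular graphs are Gaussian, with a possible loss of variance. Theorem 2 treats approximate eigenvectors, allows a variance profile, and loses no variance.

Its proof uses an increment inequality of van Handel (2017) and the Lindeberg argument of Chatterjee (2005b). Reading the distribution of an optimizer off a Gaussian comparison is a known device; see Miolane and Montanari (2021). Splitting a vector by magnitude goes back to Friedman, Kahn and Szemerédi (1989).

*Singular Wald statistics.* Without a true signal, our limit is a Wald statistic of the kind studied by Drton and Xiao (2016) and Pillai and Meng (2016). With one spurious dimension as well, it is exactly normal by an identity of Shepp (1964). Theorem 3 shows that this case is exceptional.

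## 2 Matrix Completion Bandits with a Working Rank

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ or $\|\cdot\|_{\max}$ for the largest absolute entry. Products, quotients and powers of vectors are coordinatewise. Positive constants $c,C$ may change from line to line, and $\zeta$ denotes a standard normal variable.

Let $d=d_1+d_2$. Limits are taken as $d\to\infty$ with $d_1\asymp d_2$ and with $r,k\ge1$ fixed. We label rows $1,\dots,d_1$ and columns $d_1+1,\dots,d$, and write $Q_{ij}$ for the indicator matrix of cell $(i,j)$.

Arm $a\in\{0,1\}$ has a $d_1\times d_2$ reward matrix of rank $r$, with SVD $M_a=L_a\Lambda_aR_a^\top$. Requests $X_t$ are independent and uniform over the $Q_{ij}$. Action $a_t$ yields $Y_t=\langle M_{a_t},X_t\rangle+\xi_{a_t,t}$. For each arm, the $\xi_{a,t}$ are i.i.d., independent of the past and of $(X_t,a_t)$, and centered, with variance $\sigma_a^2$ and sub-Gaussian norm at most $C\sigma_a$.

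Fix $\gamma\in(0,1)$. After a first phase of length $T_0\asymp T^{1-\gamma}$, the policy is greedy with respect to online estimates $\widehat M_{a,t-1}$, except that it plays the other arm with probability $\varepsilon_t/2$. Here $\varepsilon_t=c_\varepsilon t^{-\gamma}$. Let $\pi_{a,t}$ be the propensity of arm $a$, and put $n=T-T_0$. With sums over $T_0<t\le T$, DLX define
$$
\widehat M_a^{\sf IPW}=\frac1n\sum_t\widehat M_{a,t-1}+\frac{d_1d_2}{n}\sum_t\frac{\mathbf 1(a_t=a)}{\pi_{a,t}}\big(Y_t-\langle\widehat M_{a,t-1},X_t\rangle\big)X_t,
$$
$$
\hat\sigma_a^2=\frac1n\sum_t\frac{\mathbf 1(a_t=a)}{\pi_{a,t}}\big(Y_t-\langle\widehat M_{a,t-1},X_t\rangle\big)^2 .
$$

Our only change is that $\widehat M_a$ denotes the best approximation of $\widehat M_a^{\sf IPW}$ of rank $r+k$, instead of rank $r$.

For a matrix $M$ with singular vectors $L,R$, let $\mathcal P_M(Q)=Q-(I-LL^\top)Q(I-RR^\top)$. Let $\mathcal P_\Omega$ keep only the cells in $\Omega$, and let $\widehat\Omega_a$ be the set of cells where arm $a$ is greedy at time $T$. With $C_\gamma=2/(c_\varepsilon(1+\gamma))$, the variance estimator of DLX is
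$$
\hat s_{a,ij}^2=\frac{\hat\sigma_a^2d_1d_2}{n}\Big(\|\mathcal P_{\widehat\Omega_a}\mathcal P_{\widehat M_a}Q_{ij}\|_{\rm F}^2+C_\gamma T^\gamma\|\mathcal P_{\widehat\Omega_{1-a}}\mathcal P_{\widehat M_a}Q_{ij}\|_{\rm F}^2\Big).
$$
Take $(\alpha_0,\alpha_1)=(1,0)$ or $(0,1)$ for a single arm, and $(-1,1)$ for the contrast between arms. We study
$$
W_{ij}=\frac{\sum_a\alpha_a(\widehat M_a-M_a)_{ij}}{\big(\sum_a\alpha_a^2\kappa_{a,ij}^2\hat s_{a,ij}^2\big)^{1/2}},
$$
where $\kappa_{a,ij}\in[c,C]$ are deterministic multipliers. The statistic of DLX has $\kappa\equiv1$.

## 3 Limit Law under an Over-Specified Rank

### 3.1 Exploration profile

For a deterministic $\delta>0$, let $\Omega_a$ be the set of cells where $M_a-M_{1-a}>\delta$. Let $\Omega_\emptyset$ consist of the remaining cells.

**Assumption 1** (Signal and online accuracy).

(a) $T^{1-\gamma}\ge d^{1+c}$, $T\le d^{100}$ and $\sigma_0\asymp\sigma_1$.

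(b) The entries of $L_a,R_a$ are $O(d^{-1/2})$. The smallest nonzero singular value $\lambda_{\min}$ of $M_0$ and $M_1$ satisfies $\lambda_{\min}^2T^{1-\gamma}/(\sigma_a^2d^3)\to\infty$.

(c) $\delta^2\log d=o(\sigma_a^2)$, and no row or column has more than $o(d/\log d)$ cells in $\Omega_\emptyset$. With probability tending to one, $\|\widehat M_{a,t}-M_a\|_{\max}\le\delta/2$ for both arms and all $T_0\le t\le T$.

The online estimates enter only through (c), so they may come from any method. Theorem 1 of DLX gives such a bound for their gradient algorithm at rank $r$. We do not analyze over-parametrized gradient descent.

The IPW noise of arm $a$ comes mainly from exploration, which takes place on $\Omega_{1-a}$. We define the *exploration profile* $S^a$ as the symmetric $d\times d$ matrix with $S^a_{ij}=S^a_{ji}=1/d$ for $(i,j)\in\Omega_{1-a}$, and zeros elsewhere.

A nonnegative symmetric matrix $S$ has a *regular edge* $(\tau,m,p)$ if the following hold:

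- The vectors $m,p\in\mathbb R^d$ satisfy $c\le m_i\le C$, $0\le p_i\le C$ and $\sum_ip_i=d$.
- The second largest eigenvalue of $F=(m_iS_{ij}m_j)$ is at most $1-c$.
- Uniformly in $i$,
$$
\frac1{m_i}+(Sm)_i=\tau+o(1),\qquad m_i^2(Sp)_i=p_i+o(1).\tag{1}
$$

These are the quadratic vector equation and its criticality condition at the spectral edge; see Lehner (1999) and Ajanki, Erdős and Krüger (2019). Averaging the first equation against $p$ gives
$$
\tau=\frac2d\sum_i\frac{p_i}{m_i}+o(1).\tag{2}
$$

**Assumption 2** (Regular edge). For each arm with $\alpha_a\ne0$, $S^a$ has a regular edge $(\tau_a,m_a,p_a)$.

Two classes of profiles satisfy this assumption.

*Balanced profiles.* Suppose a fraction $\mu+o(1)$ of every row and column lies in $\Omega_{1-a}$, for a fixed $\mu\in(0,1]$. Suppose also that the indicator matrix of this set has second singular value at most $(1-c)\mu\sqrt{d_1d_2}$. Then (1) is solved, for rows $i$ and columns $j$, by
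$$
m_i^{-2}=\frac{\mu d_1}d,\quad m_j^{-2}=\frac{\mu d_2}d,\quad p_i=\frac d{2d_1},\quad p_j=\frac d{2d_2},\quad\tau=\frac1{m_i}+\frac1{m_j}.\tag{3}
$$
The case $\mu=1$ is ordinary matrix completion with uniform sampling.

*Finitely many types.* Suppose rows and columns have finitely many types with positive limiting proportions, and $\Omega_{1-a}$ is a fixed union of blocks whose type graph is connected. At the limiting proportions, minimize the coercive convex function $\max_i\{1/m_i+(Sm)_i\}$ over positive $m$ constant on types. The Lagrange multipliers give a nonzero $p\ge0$ with $p=m^2Sp$. Connectedness forces $p>0$, so every type attains the maximum. The Perron–Frobenius theorem gives the gap.

### 3.2 Asymptotic distribution

For arm $a$ and cell $(i,j)$, put
$$
V_a=d\,\|\mathcal P_{\Omega_{1-a}}\mathcal P_{M_a}Q_{ij}\|_{\rm F}^2,\qquad w_a=2\sqrt{p_{a,i}\,p_{a,j}} .
$$
Let $\zeta_a\sim N(0,1)$ and $g_a,h_a\sim N(0,I_k)$ all be independent. Define
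$$
E_a=\sqrt{V_a}\,\zeta_a+\tau_aw_a\langle g_a,h_a\rangle,\qquad D_a=V_a+w_a^2\Big(\frac{\|h_a\|^2}{m_{a,i}^2}+\frac{\|g_a\|^2}{m_{a,j}^2}\Big),
$$
$$
W^*_{ij}=\frac{\sum_a\alpha_a\sigma_aE_a}{\big(\sum_a\alpha_a^2\sigma_a^2\kappa_{a,ij}^2D_a\big)^{1/2}}.\tag{4}
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal C$ be a deterministic set of at least $c\,d_1d_2$ cells, on each of which $\sum_a\alpha_a^2w_a^2\ge c$. Then*
$$
\sup_z\Big|\frac1{|\mathcal C|}\sum_{(i,j)\in\mathcal C}\big\{\mathbf 1(W_{ij}\le z)-\mathbb P(W^*_{ij}\le z)\big\}\Big|\xrightarrow{\ p\ }0 .
$$

The theorem describes the histogram over cells from a single run. It also gives the sampling distribution at all but $o(d_1d_2)$ cells of $\mathcal C$. To see this, apply it to the deterministic set where $\mathbb P(W_{ij}\le z)-\mathbb P(W_{ij}^*\le z)$ exceeds $\epsilon$, or is below $-\epsilon$, and take expectations.

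Setting $k=0$ and $\kappa\equiv1$ in (4) recovers the normal limit of DLX. For $k\ge1$, the error acquires a sum of products of normal variables. The variance estimator remains random in the limit and depends on the same variables.

As in the factor-model literature, the working rank is fixed in advance. Under Assumption 1(b) the true rank could instead be estimated consistently. Factors whose strength is comparable to the noise are not covered.

### 3.3 Approximate top eigenvectors

Call a symmetric $d\times d$ matrix $H$ with zero diagonal *admissible* if the following hold:

- Its entries above the diagonal are independent and centered.
- The matrix $S=(\mathbb EH_{ij}^2)$ has entries at most $C/d$ and has a regular edge.
- For some $q\in[d^c,d^{1/2}]$, we have $|H_{ij}|\le d^{o(1)}/q$ and $\mathbb E|H_{ij}|\le Cq/d$.

**Theorem 2.** *Let $H^0,H^1$ be independent and admissible with the same $q$, and let $\epsilon_d\to0$. Let $\mathcal E$ be the set of pairs $x=(x^0,x^1)$ of unit vectors with $(x^a)^\top H^ax^a\ge\tau_a-\epsilon_d$ for $a=0,1$. Let $\mathsf g\in\mathbb R^{2d}$ have independent $N(0,p_{a,i}/d)$ coordinates.*

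*(a) For each fixed $l$, the $l$-th largest eigenvalue of $H^a$ is $\tau_a+o_p(1)$.*

*(b) For any deterministic $C$-Lipschitz function $\Phi$ on $\mathbb R^{2d}$,*
$$\sup_{x\in\mathcal E}|\Phi(x)-\mathbb E\Phi(\mathsf g)|=o_p(1).$$

*(c) Let $v=H^0\theta^0+H^1\theta^1$, where the $\theta^a$ are deterministic with $\|\theta^a\|_\infty\le Cd^{-1/2}$. For fixed real $s_0,s_1$ and deterministic complex weights $|c_i|\le1$,*
$$
\sup_{x\in\mathcal E}\Big|\frac1d\sum_ic_i\Big(e^{\mathrm i\sqrt d(v_i+s_0x_i^0+s_1x_i^1)}-e^{-(d\,\mathbb Ev_i^2+s_0^2p_{0,i}+s_1^2p_{1,i})/2}\Big)\Big|=o_p(1).
$$

Because the conclusions are uniform over $\mathcal E$, they apply to the top eigenvectors of $H^a+\Delta$ whenever $\|\Delta\|=o_p(1)$, however $\Delta$ depends on $H^0$ and $H^1$.

## 4 Policy Inference with an Over-Specified Rank

### 4.1 Coverage of the usual intervals

Take $\kappa\equiv1$. For a single arm with a balanced profile and $d_1=d_2$, formulas (3) and (4) give the limit
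$$
W_{b,k}=\frac{b\zeta+2\langle g,h\rangle}{\sqrt{b^2+\|g\|^2+\|h\|^2}},\qquad b^2=\frac{V_a}{2\mu}.
$$
The average of $b^2$ over cells tends to $2r$.

**Theorem 3.** *(a) For all $b\ge0$, $k\ge1$ and $z>0$,*
$$\mathbb P(|W_{b,k}|>z)>\mathbb P(|\zeta|>z),$$
*with the single exception that $W_{0,1}$ is standard normal.*

*(b) Let $d_1=d_2$ and $A=\{1,\dots,\lfloor\epsilon d_1\rfloor\}$ for a fixed $\epsilon\in(0,1)$. Let $M_1=2\cdot\mathbf 1\mathbf 1^\top$ and $M_0=uu^\top$, where $u$ equals $3$ on $A$ and $1$ elsewhere. Then Assumption 2 holds. Under Assumption 1, for arm 1 and for the contrast, the fraction of cells in the $A\times A$ submatrix with $|W_{ij}|\le z$ converges in probability. For every $z$ and every $k\ge1$, the limit tends to zero as $\epsilon\to0$.*

For $r=3$ and $k=2$, one of the settings simulated by DLX, a cell with $b^2=6$ has
$$\mathbb EW_{b,2}^2=\mathbb E\,\frac{6+(\chi_4^2)^2/3}{6+\chi_4^2}\approx1.26 .$$
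The corresponding standard deviation is $1.12$, which is easy to miss in a histogram.

### 4.2 A sharp correction

Define
$$
\kappa^*_{a,ij}=\max\Big\{1,\ \frac{\tau_a}{(m_{a,i}^{-2}+m_{a,j}^{-2})^{1/2}}\Big\}.
$$
For a balanced profile, $\kappa^*=(\sqrt{d_1}+\sqrt{d_2})/\sqrt{d_1+d_2}\le\sqrt2$.

**Theorem 4.** *Take $\kappa=\kappa^*$. For a single arm with any $k$, and for the contrast with any $k\ge2$,*
$$
\mathbb P(|W^*_{ij}|>z)\le\mathbb P(|\zeta|>z)\qquad\text{for all }z>0.\tag{5}
$$
*For a single arm with $V_a,w_a>0$ and any given $z>0$, no smaller multiplier satisfies this inequality for all $k\ge0$.*

We do not know whether the restriction $k\ge2$ is needed for the contrast. It holds whenever the working rank exceeds an upper bound on $r$ by two.

**Corollary 1.** *Under the conditions of Theorems 1 and 4, the intervals*
$$
\sum_a\alpha_a(\widehat M_a)_{ij}\ \pm\ z\Big(\sum_a\alpha_a^2(\kappa^*_{a,ij})^2\hat s_{a,ij}^2\Big)^{1/2}
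$$
*cover their targets on a fraction at least $\mathbb P(|\zeta|\le z)-o_p(1)$ of $\mathcal C$.*

In the balanced square case, Theorems 3 and 4 place $|W_{b,k}|$ stochastically between $|\zeta|$ and $\sqrt2|\zeta|$. Thus the uncorrected 95% interval has limiting coverage at least $\mathbb P(|\zeta|\le1.96/\sqrt2)\approx83.4\%$. This value is approached as $k\to\infty$.

For a general profile with $\min_ip_i\ge c$, the multiplier can be estimated by a convex program. Build $\widehat S$ from $\widehat\Omega_{1-a}$, and let $\hat m>0$ minimize $\max_i\{1/\hat m_i+(\widehat S\hat m)_i\}$, with optimal value $\hat\tau$. With probability tending to one, $\widehat S-S$ is nonnegative with row sums $o(1)$, so $\hat\tau\le\tau+o(1)$. Averaging against $p$ and using (1) and (2) gives
$$
\hat\tau\ge(1-o(1))\Big\{\tau+\frac1d\sum_i\frac{p_i(\hat m_i-m_i)^2}{\hat m_im_i^2}\Big\}.
$$
Hence $\hat\tau$ is consistent, and so is $\hat m_i$ for all but $o(d)$ indices. Corollary 1 therefore holds with the plug-in multiplier.

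## A Proofs of Main Results

### A.1 Proof of Theorem 1

Write $\varepsilon_s=c_\varepsilon s^{-\gamma}$ for real $s$, and set
$$
\nu_a^2=\frac{\sigma_a^2d_1d_2}{n^2}\int_{T_0}^T\frac{2}{\varepsilon_s}\,ds\ \sim\ \frac{C_\gamma\sigma_a^2d_1d_2}{T^{1-\gamma}} .
$$

**Lemma 1.** *On an enlarged probability space there are independent admissible matrices $H^a=\begin{pmatrix}0&Z_a\\Z_a^\top&0\end{pmatrix}$, with a common $q$ and variances $S^a_{ij}+O(d^{-10})$, such that*
$$\big\|(\widehat M_a^{\sf IPW}-M_a)/(\nu_a\sqrt d)-Z_a\big\|=o_p(1).$$

If only one arm is involved, take the other matrix to be an independent copy. For arrays indexed by cells, $\approx$ means that for each $\epsilon>0$ the two sides differ by more than $\epsilon$ on a fraction $o_p(1)$ of cells. Steps 1 and 2 concern one arm, whose index we drop.

*Step 1: expanding the error.* Rescale the rewards so that $\nu\sqrt d=1$. Then $\widehat M^{\sf IPW}=M+\widetilde Z$ with $\|\widetilde Z-Z\|=o_p(1)$, and the $r$-th singular value of $M$ diverges. By Theorem 2(a), each singular value of $\widetilde Z$ of fixed index is $\tau+o_p(1)$.

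Let $M'$ be the rank-$r$ truncation of $M+\widetilde Z$, with singular vectors $L',R'$, and let $M''=M+\widetilde Z-M'$. By Wedin's theorem, $L',R'$ are within $o_p(1)$ of $L,R$ up to rotation. We have
$$
M'-M-\mathcal P_M(\widetilde Z)=-\mathcal P_M(M'')+(I-LL^\top)\widetilde ZR'R'^\top(I-RR^\top).
$$
Since $\|M''\|\le\|\widetilde Z\|$, $L'^\top M''=0$ and $M''R'=0$, the right side has norm $o_p(1)$. Its rank is at most $3r$. The entries of $L^\top ZR$ have variance $O(1/d)$. Therefore
$$M'-M=ZRR^\top+LL^\top Z+o_p(1)\quad\text{in Frobenius norm}.$$

Write the remaining SVD terms as $\widehat M-M'=\sum_{l\le k}\hat\lambda_l\hat u_l\hat v_l^\top$. Weyl's inequalities place $\hat\lambda_l$ between the singular values of $\widetilde Z$ of indices $2r+k$ and $1$. Hence $\hat\lambda_l=\tau+o_p(1)$.

Put $x^{(l)}=(\hat u_l,\hat v_l)/\sqrt2$, and let $x=(\hat u,\hat v)/\sqrt2$ be any unit vector in their span. Then $\|M\hat v\|$ and $\|M^\top\hat u\|$ are at most $2\|\widetilde Z\|$. So $\|L^\top\hat u\|=o_p(1)$ and $\hat u^\top M\hat v=o_p(1)$. It follows that $x^\top Hx=\tau+o_p(1)$, uniformly over the span. Theorem 2 thus applies to all these vectors if $\epsilon_d\to0$ slowly enough.

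Let $\Theta=\binom LR$. For $i\le d$, define the column vectors
$$
\ell_i=\sqrt d\,\Theta_{i\cdot}^\top,\qquad\beta_i=\sqrt d\,(H\Theta)_{i\cdot}^\top,\qquad y_i=\sqrt d\,(x_i^{(l)})_{l\le k}.
$$
If a matrix has Frobenius norm $o_p(1)$, then $d$ times that matrix is $\approx0$. In the original scale, we obtain
$$
\frac{\sqrt d}\nu(\widehat M-M)_{ij}\approx\beta_i^\top\ell_j+\ell_i^\top\beta_j+2\tau\,y_i^\top y_j.\tag{6}
$$

*Step 2: expanding the variance estimator.* As long as the bound in Assumption 1(c) holds, the summands of $\hat\sigma^2$ have conditional mean $\sigma^2+O(\delta^2)$ and conditional variance $O(\sigma^4T^\gamma)$. So $\hat\sigma^2/\sigma^2\to1$ in probability.

Let $\widehat L_i,\widehat R_j\in\mathbb R^{r+k}$ be the rows of the singular vector matrices of $\widehat M$. Outside an arbitrarily small fraction of cells, both have norm $O(d^{-1/2})$. For such cells,
$$\mathcal P_{\widehat M}Q_{ij}=Q_{ij}\widehat R\widehat R^\top+\widehat L\widehat L^\top Q_{ij}$$
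up to Frobenius error $O(1/d)$. The two terms overlap only in cell $(i,j)$, where they are $O(1/d)$. Hence
$$
\frac d{\nu^2}\hat s_{ij}^2\approx d\,\widehat R_j^\top\Big(\sum_{l:(i,l)\in\widehat\Omega_{1-a}}\widehat R_l\widehat R_l^\top\Big)\widehat R_j+d\,\widehat L_i^\top\Big(\sum_{l:(l,j)\in\widehat\Omega_{1-a}}\widehat L_l\widehat L_l^\top\Big)\widehat L_i .
$$
By Step 1, we may replace the first $r$ columns of $\widehat L,\widehat R$ by $L,R$.

Apply Theorem 2(b) to the following functions of $x$, where $\theta$ is a column of $\Theta$:
$$
d\|S(x\theta)\|_\infty,\qquad\big\|\sqrt{dSx^2}-\sqrt{Sp}\big\|_\infty,\qquad\max_i\Big(\sum_{l:\{i,l\}\in\Omega_\emptyset}x_l^2\Big)^{1/2}.\tag{7}
$$
Each is a maximum of $d$ Lipschitz functions whose means at $\mathsf g$ are uniformly $o(1)$. By Gaussian concentration, each maximum also has mean $o(1)$. So all three are $o_p(1)$ on the unit sphere of the span of the $x^{(l)}$.

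The third function and the incoherence of $\Theta$ let us replace $\widehat\Omega_{1-a}$ by $\Omega_{1-a}$. By the first two and polarization, the Gram matrix in parentheses at index $i$ is
$$\operatorname{diag}\big(\Gamma_i,\,2(Sp)_iI_k\big)+o_p(1),\qquad \Gamma_i=\sum_lS_{il}\ell_l\ell_l^\top,$$
uniformly over rows and columns. With (1), this gives
$$
\frac d{\nu^2}\hat s_{ij}^2\approx\ell_j^\top\Gamma_i\ell_j+\ell_i^\top\Gamma_j\ell_i+\frac{4p_i}{m_i^2}\|y_j\|^2+\frac{4p_j}{m_j^2}\|y_i\|^2.\tag{8}
$$
The same calculation for $\mathcal P_M$ shows that $V=\ell_j^\top\Gamma_i\ell_j+\ell_i^\top\Gamma_j\ell_i+o(1)$.

*Step 3: passing from indices to cells.* Let $\omega_i$ collect $(\beta_i,y_i)$ for both arms. Let the $\omega_i^*$ be independent centered Gaussian vectors with independent blocks of covariances $\Gamma_{a,i}$ and $p_{a,i}I_k$. Every linear form in $\omega_i$ has the shape treated in Theorem 2(c). So, for fixed $t$,
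$$
\mathbb E\Big|\frac1d\sum_ic_i\big(e^{\mathrm it^\top\omega_i}-\mathbb Ee^{\mathrm it^\top\omega_i^*}\big)\Big|\to0 .
$$
This is uniform over deterministic $|c_i|\le1$, since the sequence of weights is arbitrary. Replacing one factor at a time, we get for every bounded deterministic array $c_{ij}$
$$
\frac1{d^2}\sum_{i,j}c_{ij}\big(e^{\mathrm it^\top\omega_i+\mathrm it'^\top\omega_j}-\mathbb Ee^{\mathrm it^\top\omega_i^*+\mathrm it'^\top\omega_j^*}\big)=o_p(1).
$$

Let $\vartheta_{ij}$ list the bounded deterministic parameters in (6) and (8), together with $\kappa_{a,ij}$ and $\sigma_0/\sigma_1$. Take $c_{ij}=\mathbf 1((i,j)\in\mathcal C)e^{\mathrm it''^\top\vartheta_{ij}}$, and let $(I,J)$ be uniform on $\mathcal C$. Every subsequence has a further subsequence along which $(\vartheta_{IJ},\omega_I^*,\omega_J^*)$ converges in law. By the last display, the law of $(\vartheta_{IJ},\omega_I,\omega_J)$ given the data converges weakly, in probability, to the same limit.

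At $\omega^*$, the right sides of (6) and (8) have the joint law of $(E_a,D_a)$, up to the $o(1)$ error in $V_a$. Since $\sum_a\alpha_a^2w_a^2\ge c$, the limiting denominator is positive almost surely. The limiting ratio has no atoms, because each level set lies in the zero set of a nonzero polynomial. The continuous mapping theorem and Pólya's theorem finish the proof. ∎

### A.2 Proof of Theorem 2

Let $H=H^0\oplus H^1$, and combine $S,m,p,\theta$ accordingly. Let $G$ be the symmetric centered Gaussian matrix with independent entries of the same variances. On $\mathbb B=\{x\in\mathbb R^{2d}:\|x\|\le2\}$, define
$$
\mathcal Q_H(x)=x^\top Hx-\sum_a\tau_a\|x^a\|^2,\qquad|x|_-^2=\sum_i\frac{x_i^2}{m_i},\qquad|x|_+^2=\sum_i(Sm)_ix_i^2 .
$$
Then $|x|_-\asymp\|x\|$ and $|x|_+\le C\|x\|$. By (1),
$$\mathcal Q_H(x)=x^\top Hx-|x|_-^2-|x|_+^2+o(1).\tag{9}$$

For independent centered entries bounded by $B$, Bandeira and van Handel (2016) give $\|H\|\le C\{\max_i(\sum_jS_{ij})^{1/2}+B\sqrt{\log d}\}$ with probability tending to one. So we may assume $\|H\|\le C$. By Bernstein's inequality, we may also assume $\max_i\sum_j|H_{ij}|\le Cq$.

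**Lemma 2.** *Let $Y(H)=\sup\{\langle H,A\rangle+\psi\}$, over a deterministic family of pairs $(A,\psi)$ with $\operatorname{rank}A\le2$, $\|A\|_{\rm F}\le C$, $\|A\|_{\max}\le\rho$ and $|\psi|\le C$. The following hold uniformly over such families.*

*(i) If $\mathbb EY(H)\le C$, then for fixed $\epsilon>0$,*
$$\mathbb P\big(Y(H)\ge\mathbb EY(H)+\epsilon\big)\le C_\epsilon\exp\big(-c_\epsilon\min\{d,\ d^{-o(1)}q/\rho\}\big).$$

*(ii) If $\rho\le Cq^{1/4}/d$, then $\mathbb EY(H)=\mathbb EY(G)+o(1)$.*

**Lemma 3.** *(i) Uniformly over $\|h\|\le C$ and $A\ge d^{-1/2}$,*
$$
\mathbb E\sup_{x\in\mathbb B,\ \|x\|_\infty\le A}\{\mathcal Q_G(x)+2h^\top x\}\le\sup_{\|y\|_\infty\le A\log d}\{2h^\top y-|y|_-^2\}+o(1).
$$
*(ii) Let $\mathbb S$ be a deterministic set on which $\|x^0\|$ and $\|x^1\|$ are uniformly $1+o(1)$. For fixed $\eta\in(0,1)$, uniformly over $C$-Lipschitz $\Phi$,*
$$
\mathbb E\sup_{x\in\mathbb S}\big\{\mathcal Q_G(x)+\eta|\Phi(x)-\mathbb E\Phi(\mathsf g)|\big\}\le C\eta^{4/3}+o(1).
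$$

**Lemma 4.** *Let $\bar x$ be $x$ with all coordinates of modulus above $q^{1/8}d^{-1/2}$ set to zero. Then $\sup_{\mathbb B}\mathcal Q_H=o_p(1)$ and $\sup_{x\in\mathcal E}\|x-\bar x\|=o_p(1)$.*

*Step 1: proof of (a).* Lemma 4 gives the upper bound. For the lower bound, consider one block. Fix $0<\eta<\epsilon<1$, and put $z=\tau-\epsilon+\mathrm i\eta$ and $R=(z-H)^{-1}$. Schur's formula gives
$$1/R_{ii}=z-\sum_{j,l\ne i}H_{ij}R^{(i)}_{jl}H_{li},$$
where $R^{(i)}$ is the resolvent with index $i$ removed. Given $R^{(i)}$, the sum has mean $\sum_jS_{ij}R^{(i)}_{jj}$ and variance $o(1)$. Moreover,
$$\sum_{j\ne i}|R^{(i)}_{jj}-R_{jj}|=\sum_{j\ne i}|R_{ij}|^2/|R_{ii}|\le1/\eta.$$
Averaging against $p$ and using (1), we obtain
$$
\frac1d\sum_ip_i\Big(\frac1{R_{ii}}+\frac{R_{ii}}{m_i^2}\Big)=z+o_p(1).\tag{10}
$$

Suppose the $l$-th eigenvalue is at most $\tau-2\epsilon$. For all but $o(d)$ indices, the first $l$ eigenvectors contribute $o(1)$ to $R_{ii}$. For those indices, $|\arg R_{ii}|\le\eta/\epsilon+o(1)$. So the bracket in (10) has real part at least $(2/m_i)\cos(\eta/\epsilon)-o(1)$. For the other indices it is $O(1/\eta)$.

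By (2), it follows that $\tau-\epsilon\ge\tau\cos(\eta/\epsilon)-o_p(1)$. For small $\eta$, this event has probability tending to zero.

*Step 2: proof of (b).* By Lemma 4, with probability tending to one, all $\bar x$ with $x\in\mathcal E$ lie in a deterministic set $\mathbb S$ as in Lemma 3(ii), on which $\|x\|_\infty\le q^{1/8}d^{-1/2}$. They also satisfy $\mathcal Q_H(\bar x)\ge-o_p(1)$. Lemmas 2 and 3(ii) give
$$\sup_{\mathbb S}\{\mathcal Q_H+\eta|\Phi-\mathbb E\Phi(\mathsf g)|\}\le C\eta^{4/3}+o_p(1).$$
So $|\Phi(x)-\mathbb E\Phi(\mathsf g)|\le C\eta^{1/3}+o_p(1)$ on $\mathcal E$. Let $\eta\to0$.

*Step 3: proof of (c).* For $u\in\mathbb R^d$, put
$$
\Phi(x,u)=\frac1d\operatorname{Re}\sum_ic_ie^{\mathrm i\sqrt d(u_i+s_0x_i^0+s_1x_i^1)},\qquad K(x,u)=\Phi(x,u)-\mathbb E\Phi(\mathsf g,u)+\|u\|^2 .
$$
The function $K$ is convex in $u$, and $y(x,u)=\nabla_uK$ is Lipschitz. By part (b), applied to the first function in (7), we may add the constraint $\|S(x\theta)\|_\infty=o(1/d)$ to $\mathbb S$.

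Write $v=v(H)$. Then $\|v\|^2$ is a quadratic form in the independent entries of $H$. Its matrix has bounded norm, rank at most $d$ and diagonal entries $O(1/d)$, so its variance is $O(1/d)$. By this and Bernstein's inequality, $v$ lies with probability tending to one in
$$\mathbb U=\{u:\|u\|\le C,\ \|u\|_\infty\le d^{-1/2}\log d\}.$$
On that event, $\sup_{\mathbb S}\{\mathcal Q_H+\eta K(\cdot,v)\}$ equals
$$
Y(H)=\sup_{x\in\mathbb S,\ u\in\mathbb U}\big\{\mathcal Q_H(x)+\eta K(x,u)+\eta\,y(x,u)^\top(v(H)-u)\big\}.
$$
Lemma 2 applies, so $Y(H)\le\mathbb EY(G)+o_p(1)$.

For $x\in\mathbb S$ and bounded $y$, with $\tilde y=(y,y)$,
$$
\operatorname{Cov}\big(x^\top Gx,\ y^\top v(G)\big)=2\sum_i\tilde y_ix_i\big(S(x\theta)\big)_i=o(1/d).
$$
Replacing $v(G)$ by an independent copy $v'$ therefore changes the covariances of the process by $o(1/d)$.

Now use the following bound of Chatterjee (2005a). If two Gaussian vectors of length $N$ have equal means, and their increment variances differ by at most $\Delta$, then their expected maxima differ by at most $\sqrt{\Delta\log N}$. Both of our processes have Lipschitz constants of bounded mean. At a cost $O(\epsilon)$, we may restrict them to an $\epsilon$-net of size $e^{C_\epsilon d}$. So the replacement changes $\mathbb EY(G)$ by $o(1)$.

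Convexity and Lemma 3(ii), applied given $v'$, yield
$$\mathbb EY(G)\le\eta\,\mathbb E\|v\|^2+C\eta^{4/3}+o(1).$$
Since $\|v\|^2=\mathbb E\|v\|^2+o_p(1)$, we conclude as in Step 2 that $\Phi(x,v)-\mathbb E_{\mathsf g}\Phi(\mathsf g,v)\le o_p(1)$ on $\mathcal E$. The weights $-c_i$ and $\pm\mathrm ic_i$ give the two-sided complex statement.

Finally, $\mathbb Ee^{\mathrm i\sqrt dv_i}=e^{-d\,\mathbb Ev_i^2/2}+o(1)$ uniformly, because $\sum_j\mathbb E|H_{ij}|^3\to0$. By the Efron–Stein inequality, any average of the $e^{\mathrm i\sqrt dv_i}$ with bounded deterministic weights has variance $O(1/d)$. This proves (c). ∎

### A.3 Proof of Theorem 3

*Step 1: a monotone representation for (a).* Let $D=\|g\|^2+\|h\|^2$ and $\eta=2\langle g,h\rangle/\sqrt D$. The variables $(D\pm2\langle g,h\rangle)/2$ are independent $\chi_k^2$. So $(\eta,D)$ has density proportional to
$$e^{-D/2}D^{(k-1)/2}(D-\eta^2)^{k/2-1},\qquad D>\eta^2 .$$
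The density of $\eta$, divided by the normal density, is proportional to
$$\int_0^\infty e^{-y/2}y^{k/2-1}(y+\eta^2)^{(k-1)/2}dy.$$
This is constant for $k=1$, which is Shepp's identity, and strictly increasing in $|\eta|$ for $k\ge2$. That settles the case $b=0$. It also lets us write $\eta$ as an odd increasing continuous function of a standard normal $\eta_0$, with $|\eta|\ge|\eta_0|$.

The conditional quantiles of $D$ are continuous and strictly increasing in $|\eta|$. For $k=1$ this holds because $D-\eta^2$ is independent of $\eta$. For $k\ge2$, the conditional densities have a monotone likelihood ratio. So we may realize $D$ as a continuous, strictly increasing function of $|\eta_0|$, given an independent uniform variable $U$.

*Step 2: a polar comparison.* Let $b>0$. Replacing $\eta$ by $\eta_0$ in the numerator of $W_{b,k}=(b\zeta+\sqrt D\eta)/\sqrt{b^2+D}$ can only decrease the two-sided tail probability, as one sees by integrating over $\zeta$.

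Write $(\eta_0,\zeta)=\varrho(\cos\theta,\sin\theta)$ and condition on $(\varrho,U)$. The new statistic is $\varrho\cos(\theta-\phi(\theta))$, where $\phi=\arctan(b/\sqrt D)\in(0,\pi/2)$. The function $\phi$ is continuous and strictly decreasing in $|\cos\theta|$.

Suppose $\varrho>z$, and put $\psi=\arccos(z/\varrho)$. Choose $\theta_-<\theta_+$ with $\theta_\pm-\phi(\theta_\pm)=\pm\psi$ and $|\theta-\phi(\theta)|<\psi$ between them. We claim that $\theta_+-\theta_->2\psi$.

Otherwise, $\phi(\theta_+)\le\phi(\theta_-)$ and $\theta_+-\theta_-\in(0,\pi)$. Also $\theta_++\theta_-=\phi(\theta_+)+\phi(\theta_-)\in(0,\pi)$. Hence
$$\cos^2\theta_--\cos^2\theta_+=\sin(\theta_++\theta_-)\sin(\theta_+-\theta_-)>0.$$
This gives $\phi(\theta_+)>\phi(\theta_-)$, a contradiction.

Thus the statistic exceeds $z$ on an arc longer than $2\psi$, while the standard normal variable $\varrho\cos\theta$ does so on an arc of length exactly $2\psi$. Symmetry gives (a).

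*Step 3: proof of (b).* Let $B$ be the complement of $A$, among both rows and columns. Arm 0 is suboptimal on $B\times B$. It has a regular edge with
$$m_B=\sqrt{2/(1-\epsilon)},\quad \tau=2/m_B,\quad m_A=1/\tau,\quad p_B=1/(1-\epsilon),\quad p_A=0.$$
On $A\times A$, we therefore have $w_0=0$ and $V_0\to0$.

Arm 1 is suboptimal everywhere else. Let $y\in(0,1)$ solve $(1-y)^2/(y(1+y))=\epsilon/(1-\epsilon)$. Substitution shows that (1) is solved by
$$
m_A^2=\frac2{\epsilon(1+y)},\quad m_B=(1-y)m_A,\quad\tau=\frac2{(1-y^2)m_A},\quad p_A=\frac{m_A^2}2,\quad p_B=\frac{(1-y)^2}{1+y}p_A .
$$
For both arms, $p$ is renormalized by a factor $1+o(1)$ to account for rounding. The type graph of arm 1 is connected, so the gap condition holds.

On $A\times A$, we have $V_1\to4$ and $w_1\to m_A^2$. By Theorem 1, the limit law there is that of
$$
\frac{2\zeta+2(1-y^2)^{-1}m_A\langle g,h\rangle}{\sqrt{4+m_A^2(\|g\|^2+\|h\|^2)}} .
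$$
As $\epsilon\to0$, we have $y\to1$ and $m_A\to\infty$. The absolute value of this ratio therefore diverges in probability. ∎

### A.4 Proof of Theorem 4

Put $t_a=m_{a,i}^{-2}/(m_{a,i}^{-2}+m_{a,j}^{-2})$. By the definition of $\kappa^*$,
$$(\kappa^*_{a,ij})^2D_a\ge V_a+\tau_a^2w_a^2\big(t_a\|h_a\|^2+(1-t_a)\|g_a\|^2\big).$$
So it suffices to prove $\mathbb P(X^2>z^2D)\le\mathbb P(|\zeta|>z)$ for
$$
X=b\zeta+\sum_a\lambda_a\langle g_a,h_a\rangle,\qquad D=b^2+\sum_a\lambda_a^2J_a,\qquad J_a=t_a\|h_a\|^2+(1-t_a)\|g_a\|^2,
$$
where $b,\lambda_0,\lambda_1\ge0$ are not all zero. When $t_0=t_1=0$, conditioning on $g_0,g_1$ shows that $X/\sqrt D$ is standard normal. We move $t_0$, and then $t_1$, to its actual value and show that the tail does not increase.

*Step 1: a differential identity.* Let $\chi_a=t_a(1-t_a)$. For real $s$ and imaginary $u$, a Gaussian integral gives
$$
\mathbb Ee^{\mathrm isX-uD/2}=e^{-b^2(s^2+u)/2}\prod_a\big\{1+\lambda_a^2(s^2+u)+\chi_a\lambda_a^4u^2\big\}^{-k/2}.
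$$
Thus the law depends on $t_a$ only through $\chi_a$. Differentiating and inverting the Fourier transform, we get
$$
\frac\partial{\partial\chi_a}\mathbb E\varphi(X,D)=-2k\lambda_a^4\,\mathbb E^+\partial_D^2\varphi(X,D)\tag{11}
$$
for smooth compactly supported $\varphi$. Under $\mathbb E^+$, the vectors $g_a,h_a$ have dimension $k+2$. By a cutoff argument, the integrated form of (11) extends to smooth $\varphi$ with $\varphi$, $\partial_D\varphi$ and $\partial_D^2\varphi$ bounded.

*Step 2: conditional unimodality.* Let $g,h$ have dimension $k'\ge2$, and let $t\in(0,1)$. The triple $(A,B,x)=(\|g\|^2,\|h\|^2,\langle g,h\rangle)$ has the Wishart density, proportional to $(AB-x^2)^{(k'-3)/2}e^{-(A+B)/2}$ on $AB>x^2$.

Fix $J=(1-t)A+tB$ and integrate over $(1-t)A-tB$. The conditional density of $x$ is proportional to
$$
\varrho^{k'-2}\int_{-1}^1(1-y^2)^{(k'-3)/2}\cosh(\beta\varrho y)\,dy,\qquad\varrho^2=J^2-4t(1-t)x^2>0,
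$$
for a constant $\beta$. This is nonincreasing in $|x|$. So $\langle g,h\rangle$ is symmetric unimodal given $J$. For $t=0$ it is conditionally Gaussian in every dimension.

Convolutions of symmetric unimodal laws are symmetric unimodal. Under $\mathbb E^+$, the arm being moved has dimension at least three. The other arm is absent or has dimension at least two. Hence $X$ is symmetric unimodal given $(J_0,J_1)$. Consequently, $X^2/z^2$ is conditionally a mixture of uniform laws on intervals $[0,y_0]$.

*Step 3: monotonicity.* Let $f$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Take $\varphi(X,D)=f(X^2/z^2-D)$. Since
$$\int_0^{y_0}f''(y-D)\,dy=f'(y_0-D)\ge0,$$
the right side of (11) is nonpositive. Therefore $\mathbb E\varphi$ is at most its value at $t_0=t_1=0$, which is at most $\mathbb P(|\zeta|>z)$. Letting $\epsilon\to0$ proves (5).

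*Step 4: sharpness.* For $k=0$, the ratio $E_a/\sqrt{D_a}$ is standard normal. As $k\to\infty$, it converges to $N\big(0,\tau_a^2/(m_{a,i}^{-2}+m_{a,j}^{-2})\big)$. So any multiplier below $\kappa^*$ violates (5) for some $k$. ∎

Corollary 1 follows by combining Theorems 1 and 4.

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Realize the second phase with i.i.d. uniform variables $U_t$, playing the non-greedy arm when $U_t\le\varepsilon_t/2$. Extend $(X_t,U_t,\xi_{0,t},\xi_{1,t})$ to an infinite i.i.d. sequence. Wherever $\xi_{a,t}$ appears explicitly below, truncate it at $\sigma_a\log d$ and recenter it. With probability tending to one, this changes the normalized sums by less than any power of $d$.

Let $s_1<s_2<\cdots$ be an independent Poisson process of rate one. Define
$$
\omega_t=\frac{\mathbf 1(T_0<t\le T,\ a_t=a)}{\pi_{a,t}},\qquad\omega_t^\circ=\frac{\mathbf 1(T_0<s_t\le T,\ X_t\in\Omega_{1-a},\ U_t\le\varepsilon_{s_t}/2)}{\varepsilon_{s_t}/2},
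$$
$$
Z_a=\frac{d_1d_2}{n\nu_a\sqrt d}\sum_t\omega_t^\circ\xi_{a,t}X_t .
$$

*Step 1: admissibility.* By the marking theorem, different cells are independent. The matrices $Z_0,Z_1$ are supported on disjoint sets of cells, so they are independent too. On $\Omega_{1-a}$, the entries of $Z_a$ are centered compound Poisson variables with variance $1/d+O(d^{-10})$.

Put $n_0=T^{1-\gamma}/d\ge d^c$ and $q=\sqrt{\min(n_0,d)}$. The jumps are at most $Cn_0^{-1/2}\log d$. The mean absolute value of an entry is at most $C\min(d^{-1/2},\sqrt{n_0}/d)\le Cq/d$. By Bernstein's inequality, an entry exceeds $q^{-1}\log^3d$ with superpolynomially small probability. Truncating at that level and recentering is therefore a negligible change, and it makes $H^a$ admissible.

*Step 2: the coupling error.* Condition on the Poisson process. By Kolmogorov's inequality, we may assume $\max_{t\le2T}|s_t-t|\le\sqrt T\log d$. Stop all sums when the bound in Assumption 1(c) first fails.

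The difference in the lemma is then the martingale obtained by conditionally centering the terms $d_1d_2\,\chi_tX_t/(n\nu_a\sqrt d)$, where
$$\chi_t=(\omega_t-\omega_t^\circ)\xi_{a,t}+\omega_t\langle M_a-\widehat M_{a,t-1},X_t\rangle .$$
Its increments have norm $O(n_0^{-1/2}\log d)$. For each cell, consider
$$\frac1{\sigma_a^2T^{1+\gamma}}\sum_t\mathbb E[\chi_t^2\mid\text{past},\,X_t=Q_{ij}].$$
The second term of $\chi_t$ contributes $O(\delta^2/\sigma_a^2)$. The first term contributes as follows.

- On $\Omega_\emptyset$, it contributes $O(1)$.
- On $\Omega_a$, where $\omega_t\le2$ and $\omega_t^\circ=0$, it contributes $O(T^{-\gamma})$.
- On $\Omega_{1-a}$, the conditional mean of $(\omega_t-\omega_t^\circ)^2$ is $|2/\varepsilon_t-2/\varepsilon_{s_t}|\le Ct^{\gamma-1}|s_t-t|$ when both $t$ and $s_t$ lie in $(T_0,T]$. It is $O(T^\gamma)$ for the $O(\sqrt T\log d)$ boundary indices. The contribution is $O(T^{-1/2}\log d)$.

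By Assumption 1(c), every row or column average of these quantities is $o(1/\log d)$. Up to a constant, the largest such average bounds both predictable quadratic variations.

The matrix Freedman inequality (Tropp, 2011) bounds the norm of a martingale with increments at most $B$ and variations at most $V$ by $O_p(\sqrt{V\log d}+B\log d)$. Here this is $o_p(1)$. ∎

### B.2 Proof of Lemma 2

(i) Split the family into $O(1/\epsilon)$ parts, on each of which $\psi$ varies by at most $\epsilon/2$. On one part, let $Y'=\sup\langle H,A\rangle$. This is a supremum of sums of independent centered terms bounded by $B=d^{o(1)}\rho/q$, with variances at most $V=C/d$. Also $\mathbb EY'\le C$. The inequality of Klein and Rio (2005) states that
$$\mathbb P(Y'\ge\mathbb EY'+x)\le\exp\Big(-\frac{x^2}{2V+4B\,\mathbb EY'+3Bx}\Big).$$
Take $x=\epsilon/2$ and sum over the parts.

(ii) Passing to a $d^{-3}$-net, we may assume that the family has $\exp(O(d\log d))$ members. With $\beta=d\log^2d$, the function $\beta^{-1}\log\sum e^{\beta(\langle H,A\rangle+\psi)}$ is within $o(1)$ of $Y(H)$. Its third derivative in any entry is $O(\beta^2\rho^3)$. Replacing the entries by Gaussian ones, one at a time, changes its mean by at most
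$$C\beta^2\rho^3\sum_{i,j}\big(\mathbb E|H_{ij}|^3+\mathbb E|G_{ij}|^3\big)\le d^{o(1)}q^{-1/4}\to0 .\qquad∎$$

### B.3 Proof of Lemma 3

*Step 1: comparison.* Let $\rho(x)=\sqrt{Sx^2}$. Lemma 4.6 of van Handel (2017), with its parameter set to one, states that
$$
\mathbb E(x^\top Gx-x'^\top Gx')^2\le4\|x\rho(x)-x'\rho(x')\|^2-(x^2-x'^2)^\top S(x^2-x'^2).
$$
The right side is at most the increment variance of $2\langle g,x\rho(x)\rangle+\langle g',x^2\rangle$. Here $g\sim N(0,I)$, and $g'$ is an independent centered Gaussian vector whose covariance is the matrix absolute value of $S$.

Since $\operatorname{Var}g_i'\le(\sum_jS_{ij}^2)^{1/2}\le Cd^{-1/2}$, the term involving $g'$ has expected supremum $o(1)$. Completing the square gives
$$2\langle g,x\rho(x)\rangle=|x|_-^2+\langle x^2,S(mg^2)\rangle-|x-m\rho(x)g|_-^2,$$
and $\mathbb E\|S(mg^2)-Sm\|_\infty\to0$.

The Sudakov–Fernique inequality holds for processes with a common mean function. With (9), it gives for any bounded $\psi$ on a subset of $\mathbb B$
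$$
\mathbb E\sup_x\{\mathcal Q_G(x)+\psi(x)\}\le\mathbb E\sup_x\big\{\psi(x)-|x-m\rho(x)g|_-^2\big\}+o(1).\tag{12}
$$
The supremum on the right is bounded above. We may therefore discard events of probability $o(1)$ for $g$. Below, put $t=t(x)=dSx^2$, so that $\|t\|_\infty\le C$.

*Step 2: proof of (i).* Take $\psi=2h^\top x$ and write $x=m\rho(x)g+y$. With probability tending to one, $\|y\|_\infty\le A\log d$ for every $x$ in the supremum. It remains to show that $\mathbb E\sup_xh^\top(m\rho(x)g)=o(1)$.

Replacing $\rho_i=\sqrt{t_i/d}$ by $\sqrt{(t_i+\eta)/d}$ costs at most $C\sqrt\eta$. The map $t\mapsto\sqrt{t+\eta}$ is $\eta^{-1/2}$-Lipschitz. By Sudakov–Fernique, the new expected supremum is at most
$$
(\eta d)^{-1/2}\,\mathbb E\sup_x\sum_jx_j^2\sum_idS_{ij}h_im_ig_i\le C\sqrt{\frac{\log d}{\eta d}} .
$$
Take $\eta=d^{-1/2}$.

*Step 3: proof of (ii).* Put $\tilde x=m\rho(x)g$ and $\Delta=\|x-\tilde x\|$, and realize $\mathsf g=g\sqrt{p/d}$. Let $e=m^2(g^2-1)$. With probability tending to one, $\sum_ig_i^4\le Cd$, and all entries of $Se$ and of $dS\operatorname{diag}(e)S$ are $o(1)$. On this event $\Delta\le C$, and uniformly in $x$,
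$$
\|t-dS\tilde x^2\|_\infty\le C\Delta,\qquad\|dS\tilde x^2-S(m^2t)\|_\infty=o(1),\qquad\|\tilde x^a\|^2=\frac1d\sum_{i\in\text{block }a}m_i^2t_i+o(1).
$$

The first two relations give $\|(I-F)(mt)\|\le\sqrt d\,(C\Delta+o(1))$. By (1), $\|(I-F)(p/m)\|=o(\sqrt d)$. The spectral gap then shows that, on each block, $m^2t$ is within $\sqrt d\,(C\Delta+o(1))$ of a multiple of $p$. By the third relation, this multiple is $1+O(\Delta)+o(1)$. Hence
$$
\|\tilde x-\mathsf g\|^2\le\frac1d\sum_ig_i^2\,|m_i^2t_i-p_i|\le C\Delta+o(1).
$$
It follows that $\Delta^2\ge c\|x-\mathsf g\|^4-o(1)$.

By Gaussian concentration, $|\Phi(\mathsf g)-\mathbb E\Phi(\mathsf g)|=o_p(1)$. So the right side of (12) is at most
$$\sup_{u\ge0}(C\eta u-cu^4)+o(1)\le C\eta^{4/3}+o(1).\qquad∎$$

### B.4 Proof of Lemma 4

*Step 1: splitting by magnitude.* Fix an integer $J$ and put $\eta=1/(8J)$. For an offset $\omega\in\{0,\eta,\dots,(J-1)\eta\}$, let $A_l=q^{\omega+l}d^{-1/2}$. The sets $\bigcup_{l\ge0}(A_l,A_lq^\eta]$ are disjoint for different offsets. Given $x\in\mathbb B$, choose $\omega$ so that the coordinates with modulus in this set have total squared norm at most $4/J$. Deleting them changes $\mathcal Q_H$ by at most $CJ^{-1/2}$.

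Write the remaining vector as $z_0+\dots+z_{\bar l}$. Here $z_0$ holds the coordinates of modulus at most $A_0$, and $z_l$ holds those in $(A_{l-1}q^\eta,A_l]$. Since $q\ge d^c$, the number $\bar l$ is bounded independently of $J$. For $l\ge1$,
$$
|\operatorname{supp}z_l|\le n_l:=4A_{l-1}^{-2}q^{-2\eta}\le4dq^{-2\eta},\qquad\|z_l\|_1\le4A_{l-1}^{-1}q^{-\eta}.
$$

For $n'\ge1$, any bounded set of $n'$-sparse vectors has a support-preserving $d^{-1}$-net of size $\exp(O(n'\log d))$. Each union bound below uses such a net together with $\|H\|\le C$. The bounds hold uniformly in $x$ and over the $J$ offsets.

*Step 2: distant levels.* If $l'\ge l+2$, then
$$|z_l^\top Hz_{l'}|\le A_l\cdot Cq\,\|z_{l'}\|_1\le Cq^{-\eta}.$$

*Step 3: equal levels.* Let $l\ge1$. Split $z_l$ into $O(J)$ pieces, within each of which the nonzero moduli vary by a factor at most $q^{\eta/4}$. Take two pieces $z',z''$ whose ranges have upper endpoints $A'\le A''$. Then $A''\le q^{1-\eta}A'$, and both supports have size at most $n'=4A'^{-2}q^{\eta/2}\le n_l$.

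For a fixed pair, Lemma 2(i) bounds the tail of $z'^\top Hz''$ with exponent at least
$$c_\epsilon\min\{d,\,d^{-o(1)}A'^{-2}q^\eta\}\gg n'\log d.$$
A union bound gives $z_l^\top Hz_l=o_p(1)$.

*Step 4: adjacent levels.* Let $l\ge0$. Fix a possible value $z$ of $z_{l+1}$ and a number $u\le C$. Consider the supremum of $y^\top Hz$ over $|y|_-\le u$ and $\|y\|_\infty\le A_l\log d$. Its mean is at most
$$u\Big(\mathbb E\sum_im_i(Hz)_i^2\Big)^{1/2}=u|z|_+.$$
Lemma 2(i) applies with $\rho=qA_l^2\log d$, and its exponent dominates $n_{l+1}\log d$. Take a union bound over $z$ and over a finite grid of $u$. We get
$$
y^\top Hz_{l+1}\le|y|_-\,|z_{l+1}|_++o_p(1)\quad\text{whenever }\|y\|\le C,\ \|y\|_\infty\le A_l\log d.\tag{13}
$$

*Step 5: the lowest level.* Fix a possible value $z$ of $z_1$, with support $I$. Let $h$ be $Hz$ with the coordinates in $I$ set to zero. Then $\|h\|\le C$, and $h$ is independent of the entries of $H$ with both indices outside $I$. Only those entries enter $\mathcal Q_H(z_0)$.

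Since $A_0\le q^{1/8}d^{-1/2}$, we may apply Lemmas 2 and 3(i) given $h$. Except with probability $C_\epsilon e^{-c_\epsilon d}$, all possible $z_0$ satisfy
$$
\mathcal Q_H(z_0)+2h^\top z_0\le\sup_{\|y\|_\infty\le A_0\log d}\{2h^\top y-|y|_-^2\}+\epsilon .
$$
Because $n_1\log d=o(d)$, this survives the union bound over $z$. The supremum is attained at a vector of bounded norm that vanishes on $I$. By (13),
$$\mathcal Q_H(z_0)+2z_0^\top Hz_1\le|z_1|_+^2+o_p(1).$$

*Step 6: summing the levels.* Combine Steps 2–5 with (9), and put $z_{\bar l+1}=0$. Uniformly on $\mathbb B$,
$$
\begin{aligned}
\mathcal Q_H(x)&\le|z_1|_+^2+\sum_{l=1}^{\bar l}\big(2|z_l|_-|z_{l+1}|_+-|z_l|_-^2-|z_l|_+^2\big)+CJ^{-1/2}+o_p(1)\\
&=-\sum_{l=1}^{\bar l}\big(|z_l|_--|z_{l+1}|_+\big)^2+CJ^{-1/2}+o_p(1).
\end{aligned}
$$
Letting $J\to\infty$ gives the first claim.

If $x\in\mathcal E$, then $\mathcal Q_H(x)\ge-2\epsilon_d$, so each square is at most $CJ^{-1/2}+o_p(1)$. Downward induction from $l=\bar l$ gives $\|z_l\|\le CJ^{-1/4}+o_p(1)$ for all $l\ge1$. Hence
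$$\|x-\bar x\|\le\|x-z_0\|\le CJ^{-1/4}+o_p(1).$$
Letting $J\to\infty$ gives the second claim. ∎

## References

Ajanki, O., Erdős, L. and Krüger, T. (2019). Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261.

Backhausz, Á. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14.

Chatterjee, S. (2005a). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. (2005b). A simple invariance theorem. arXiv:math/0508213.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *Proc. Natl. Acad. Sci.* 116.

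Choi, J., Kwon, H. and Liao, Y. (2024). Inference for low-rank models without estimating the rank. arXiv:2311.16440.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22.

Duan, C., Li, J. and Xia, D. (2024). Online policy learning and inference by matrix completion. arXiv:2404.17398.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. *Proc. STOC*.

He, Y., Huang, J. and Wang, C. (2025). Extremal eigenvectors of sparse random matrices. arXiv:2501.16444.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Mauri, L. and Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

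Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Ann. Statist.* 44.

Shepp, L. (1964). Normal functions of normal random variables. *SIAM Rev.* 6.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

van Handel, R. (2017). On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.* 369.

Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *J. R. Stat. Soc. B* 83.
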